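# Cave-Filling Gives the Asymptotic Peak-Limited Capacity of OFDM on Almost Every Sparse Mask

Claude

*Autonomous unpublished manuscript*

***Abstract*— A cave-filling problem (CFP) limits the mean power of each sub-carrier, whereas an amplifier limits the amplitude $A$ of their sum. We study the capacity under both constraints when $M$ of $F$ sub-carriers are available. Let $\ell=\ln(F/M)$ be large, with $\ell\le\sqrt M$. For all but a fraction $3M/F$ of the masks, the capacity is within $O(\ell^{-1/16})$ nats per available sub-carrier of the value of an ordinary CFP, whose budget $P_t$ is replaced by $\min\{P_t,A^2/\ell\}$. This holds simultaneously for all noise levels, power ceilings, budgets and amplitude limits, and no mask is asymptotically worse. We then treat arbitrary masks in caves of bounded dynamic range. An explicit index $\Gamma$ bounds the peak-to-average power ratio needed to approach the cave-filling throughput. The lower and upper bounds have orders $\Gamma$ and $\Gamma^2\ln\Gamma$, at polynomially related loss tolerances, and neither exponent can be improved.**

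***Index Terms*— Cave-filling, amplitude constraint, capacity, non-contiguous OFDM, peak-to-average power ratio.**

## I. Introduction

Cave-Filling Problems (CFP) share a power budget among resources, each of which has a noise 'floor' and a power 'ceiling'. Naidu, Khan and Hanzo [1] solve the CFP directly, in $O(M)$ flops for $M$ sorted resources. Two of their motivating applications are:

a) cognitive radio, where most sub-carriers may have to stay empty; and

b) control of the Peak-to-Average Power Ratio (PAPR) in Orthogonal Frequency Division Multiplexing (OFDM).

However, the CFP does not constrain the transmitted waveform, and the frequencies of the resources do not appear in it. We ask how much of the cave-filling throughput survives when the waveform must obey an amplitude limit. We call this the Peak-limited CFP (PCFP).

Earlier work falls into two groups.

The first concerns capacity. The survey [2] lists the capacity of peak-limited OFDM as open. For a contiguous band, Polyanskiy and Wu [3] show that arbitrarily slowly growing PAPR suffices to approach the Gaussian capacity; see also Spencer [4]. They also prove that fast convergence to capacity requires logarithmic PAPR. High-SNR bounds based on volumes appear in [5], and bounds for quantized transmitters under spectral constraints appear in [6].

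The second concerns suprema. Marcus and Pisier [7] determine the order of the *typical* peak of a random Fourier series, but a code may use only atypical signals. Sharp orders for the probability of atypically small peaks were recently found for the Brownian sheet [8], [9], which has a special product structure. For $F\times M$ matrices with independent subgaussian entries, [10] gives a lower bound of order $\sqrt{\ln(F/M)}$ on the peak of every well-spread unit vector. Its constant is unspecified, and a Fourier matrix lacks the required independence.

We prove such a bound for randomly chosen Fourier sub-carriers, with the asymptotically exact constant one. It yields the capacity of the PCFP to within $o(M)$ on almost every mask, when $F/M\to\infty$ and $\ln(F/M)\le\sqrt M$. We are not aware of an earlier asymptotically exact formula in this setting. For arbitrary masks and bounded dynamic range, we also bound the required PAPR from both sides by a single index.

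Several techniques are borrowed. Attainability uses Gaussian expurgation, as in [3]. Appendix A combines Lindeberg's replacement method with Maurey's sampling method, which was applied to Fourier matrices in [11], [12]. Section III uses the output-divergence step of [3], a Gaussian form of the classical Riesz product, and the sampling argument of Croot and Sisask [13].

Section II solves the PCFP on random sparse masks, and Section III treats arbitrary masks. Examples follow in Section IV and conclusions in Section V.

## II. The Peak-Limited Cave-Filling Problem

Subsection II-A states the solution. Subsections II-B and II-C prove its two halves, and Subsection II-D gives its cost. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c$ is a positive absolute constant that may change between occurrences.

### A. The PCFP

A *mask* is a set of $M$ distinct frequencies $f_1,\dots,f_M$ in $\mathbb Z_F=\{0,\dots,F-1\}$. Put $\chi_f(t)=e^{2\pi\mathrm jft/F}$. The vector $X\in\mathbb C^M$ produces the signal
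$$x(t)=\sum_{i=1}^M X_i\chi_{f_i}(t).$$
We write $\langle\cdot\rangle$ for the average over $t\in\mathbb Z_F$, so that $\langle|x|^2\rangle=\|X\|^2$.

The receiver observes $Y_i=X_i+Z_i$, with independent noises $Z_i\sim\mathcal{CN}(0,N_i)$ and $N_i>0$. With coding across OFDM symbols, the capacity is
$$
\begin{aligned}
C(A)=\max\ & I(X;Y)\\
\text{subject to: }& \textstyle\sum_i\mathbb E|X_i|^2\le P_t;\quad \mathbb E|X_i|^2\le P_{it},\ i\le M;\\
&\max_{t\in\mathbb Z_F}|x(t)|\le A\ \text{ almost surely.}
\end{aligned}\tag{1}
$$
Without the last constraint, (1) is the CFP. Its value for a budget $P$ is
$$C_{CF}(P)=\max\Big\{\sum_i\ln\Big(1+\frac{P_i}{N_i}\Big):\ 0\le P_i\le P_{it},\ \sum_iP_i\le P\Big\}.$$
The optimal powers are $P_i=\min\{(1/\lambda-N_i)^+,P_{it}\}$, where $1/\lambda$ is the water level [1].

**Theorem 1:** *There are absolute constants $\ell_0,c_0$ with the following property. Suppose $\ell=\ln(F/M)\ge\ell_0$, and put $P_*=\min\{P_t,A^2/\ell\}$.*

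*(a) For every mask,*
$$C(A)\ge C_{CF}(P_*)-c_0M\frac{\ln\ell}{\ell}.$$

*(b) If also $\ell\le\sqrt M$, then all but a fraction $3M/F$ of the masks satisfy*
$$C(A)\le C_{CF}(P_*)+c_0M\ell^{-1/16}$$
*simultaneously for all $N_i$, $P_{it}$, $P_t$ and $A$.*

*Both statements also hold when the amplitude limit is imposed at every real $t$.*

*Remark 1:* On these masks the amplitude limit acts, asymptotically, on the amount of water alone. It changes neither the floor nor the ceiling. No bound on the SNR is assumed, and the cave may be chosen after the mask is known. The error is additive, so the formula is informative when the throughput per resource is large compared with $\ell^{-1/16}$.

### B. Attaining the Cave-Filling Throughput

We use two published inequalities.

- *Gaussian correlation* [14]: for a centred Gaussian measure, the probability of an intersection of symmetric convex sets is at least the product of their probabilities.
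- *Transportation* [15]: a random vector $U\in\mathbb C^M$ can be coupled with $G\sim\mathcal{CN}(0,I)$ so that $\mathbb E\|U-G\|^2\le D(U\|G)$, where $D$ is relative entropy.

For any powers $P_i$, put $\sigma_i^2=P_i+N_i$, and let $Y^*$ have independent $\mathcal{CN}(0,\sigma_i^2)$ entries. Expanding $h(Y)-h(Z)$ gives
$$I(X;Y)=\sum_i\ln\Big(1+\frac{P_i}{N_i}\Big)-D(Y\|Y^*)-\sum_i\frac{P_i-\mathbb E|X_i|^2}{\sigma_i^2}.\tag{2}$$

**Proposition 1:** *Condition independent $\mathcal{CN}(0,P_i)$ variables on a symmetric convex event of probability at least $e^{-\eta M}$, where $0\le\eta\le1$. The resulting input satisfies $\mathbb E|X_i|^2\le P_i$ and*
$$I(X;Y)\ge\sum_i\ln(1+P_i/N_i)-3\sqrt\eta\,M.$$

*Proof:* By the correlation inequality, conditioning does not decrease $\Pr(|X_i|\le u)$ for any $u$. This gives the power bound.

Write $X_i=\sqrt{P_i}\,U_i$, where $U$ is the conditioned standard Gaussian vector. Then $D(Y\|Y^*)\le D(U\|G)\le\eta M$. The transportation inequality gives $\mathbb E\|U\|^2\ge(1-\sqrt\eta)^2M$. Hence the last sum in (2) is at most $\sum_i(1-\mathbb E|U_i|^2)\le2\sqrt\eta M$. □

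*Proof of Theorem 1(a):* We meet the limit at every real $t$. Bernstein's inequality gives $|x'|\le2\pi\max|x|$. It therefore suffices to have $|x|\le(1-1/\ell)A$ on a grid of $\lceil\pi\ell\rceil F$ equally spaced instants.

Take independent Gaussians whose powers are those of $C_{CF}(P_*)$ multiplied by
$$g=\frac{\ell(1-1/\ell)^2}{\ell+4\ln\ell}.$$
This costs at most $M\ln(1/g)\le cM(\ln\ell)/\ell$. Each grid constraint fails with probability at most $e^{-\ell}\ell^{-4}$. By the correlation inequality, all of them hold with probability at least
$$\exp(-2\lceil\pi\ell\rceil M\ell^{-4})\ge\exp(-M/\ell^2).$$
Proposition 1 with $\eta=\ell^{-2}$ completes the proof. □

### C. The Peak of Every Signal

The converse rests on a statement about all signals on the mask.

**Theorem 2:** *There is an absolute constant $c_1$ with the following property. Let $\ell_0\le\ell\le\sqrt M$ and $\alpha=c_1\ell^{-1/15}$. For all but a fraction $3M/F$ of the masks, every $X\in\mathbb C^M$ satisfies*
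$$\max_{t\in\mathbb Z_F}|x(t)|^2\ge\frac{\ell}{1+\alpha}\sum_{i\notin J}|X_i|^2,\tag{3}$$
*where $J$ indexes the $\lfloor\alpha M\rfloor$ entries of largest modulus.*

*Proof:* See Appendix A. □

*Remark 2:* Some entries must be excluded, since a single tone has constant envelope. For tones of equal amplitude, (3) gives a PAPR of at least $(1-2\alpha)\ell$, whatever their phases. Thus these masks admit no counterpart of the Golay sequences, which have PAPR at most 2 on a contiguous band.

*Proof of Theorem 1(b):* It suffices to treat the sampled constraint. Take $\ell_0$ large enough that $\alpha\le1/4$. Fix a mask satisfying (3) and a feasible input $X$, and put
$$\pi_i=\Pr(i\in J),\qquad p_i=\mathbb E|X_i|^2,\qquad p_i'=\mathbb E\big[|X_i|^2\mathbf 1_{i\notin J}\big].$$
Then $\sum\pi_i\le\alpha M$ and $\sum p_i\le A^2$, while (3) gives $\sum p_i'\le(1+\alpha)A^2/\ell$. Define
$$Q_i=(1-2\alpha)p_i'+\alpha p_i/\ell.$$
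We have $Q_i\le p_i$ and $\sum Q_i\le A^2/\ell$, so these powers are feasible for $C_{CF}(P_*)$.

Let $h_2$ be the binary entropy. Conditioning on whether $i\in J$ and applying the Gaussian capacity bound gives
$$I(X_i;Y_i)\le h_2(\pi_i)+(1-\pi_i)\ln\Big(1+\frac{p_i'}{(1-\pi_i)N_i}\Big)+\pi_i\ln\Big(1+\frac{p_i}{\pi_iN_i}\Big),$$
where terms of zero weight are omitted. Now use $p_i'\le Q_i/(1-2\alpha)$, $p_i\le\ell Q_i/\alpha$, and $\ln(1+ay)\le\ln a+\ln(1+y)$ for $a\ge1$. We obtain
$$I(X_i;Y_i)\le\ln\Big(1+\frac{Q_i}{N_i}\Big)+2h_2(\pi_i)-\ln(1-2\alpha)+\pi_i\ln\frac\ell\alpha.$$
The noises are independent, so $I(X;Y)\le\sum_iI(X_i;Y_i)$. By concavity of $h_2$,
$$I(X;Y)\le C_{CF}(P_*)+cM\alpha\ln(\ell/\alpha).$$
The last term is at most $c_0M\ell^{-1/16}$. □

### D. Computational Complexity of the PCFP

The formula of Theorem 1 is evaluated by computing $P_*$ and running the algorithm of [1] once. Under the sorting conventions of [1], this takes $O(M)$ flops and logarithms. The count covers the power allocation and the capacity estimate. It does not cover encoding or decoding.

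## III. PCFP on an Arbitrary Mask

A structured mask can be much better than a random one. We now bound the required PAPR for every mask.

### A. The Index of a Cave

Assume $0<P_t\le\sum_iP_{it}$. Let $P_i$ be the cave-filling powers for the budget $P_t$, and put $p=P_t/M$.

*Definition 1 (Regular Cave):* The cave is $\beta$-regular if $1/\lambda\le\beta p$ and $N_i\ge p/\beta$ for all $i$. Necessarily $\beta\ge1$. Resources that receive no power are allowed.

*Definition 2 (Required PAPR):* Put $\rho(\varepsilon)=\inf\{A^2/P_t:\ C(A)\ge C_{CF}(P_t)-\varepsilon M\}$.

*Definition 3 (Index):* For a probability vector $q$, let $r_q=\sum_iq_i\chi_{f_i}$. For $0<\tau\le1$, let $\Gamma_\tau$ be the largest $\Gamma\ge0$ for which some $q$ satisfies
$$q_i\le\frac{P_i}{\tau P_t}\ \text{ for all } i,\qquad \tau M\big\langle\cosh(\Gamma|r_q|)-1\big\rangle\le\Gamma^2.\tag{4}$$

The index is finite because $r_q(0)=1$. For fixed $\Gamma$, (4) is a convex feasibility problem. The index is large when a substantial part of the power has an autocorrelation with few high sidelobes.

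**Theorem 3:** *For every mask, every $\beta$-regular cave and every $0<\tau\le1$:*

*(a) if $\varepsilon\le\tau^{5/2}/(300\beta^2)$, then*
$$\rho(\varepsilon)\ge\frac{\tau^2}{25\beta}\,\Gamma_\tau;$$

*(b) if $\varepsilon\ge5\beta\sqrt\tau$, then*
$$\rho(\varepsilon)\le c\beta\ln(e/\tau)\,(\Gamma_\tau+2)^2\ln(\Gamma_\tau+2).$$

### B. The Lower Bound

Lower every floor above the water level to that level. This preserves the CFP solution and cannot decrease $C(A)$. Hence we may assume $\sigma_i^2=P_i+N_i\le\beta p$ for all $i$.

**Proposition 2:** *If $C(A)\ge C_{CF}(P_t)-\Delta$, then there are $s\in[0,1]$ and a random vector $\hat X$ obeying the amplitude limit such that*
$$\hat X_i=\frac{P_i}{\sigma_i\sqrt{1+s}}\,G_i+\sigma_iW_i,\qquad G\sim\mathcal{CN}(0,I),\quad\mathbb E\|W\|^2\le9\Delta.\tag{5}$$

*Proof:* See Appendix B. □

*Proof of Theorem 3(a):* Suppose that $A$ attains the loss $\Delta=\varepsilon M$, and take $\hat X$ from Proposition 2. Let $q$ satisfy (4) with $\Gamma=\Gamma_\tau$. Put $a=\sqrt\Gamma/2$ and
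$$g(t)=\sum_i\sqrt{q_i}\,G_i\chi_{f_i}(t),\qquad \psi(t)=e^{-a^2}\sinh\big(2a\operatorname{Re}g(t)\big),\qquad\Psi_i=\langle\psi\bar\chi_{f_i}\rangle.$$
Each $g(t)$ is $\mathcal{CN}(0,1)$. The Gaussian moment generating function gives
$$\mathbb E|\psi(t)|\le1,\qquad\mathbb E[\bar G_i\Psi_i]=a\sqrt{q_i},\qquad \mathbb E[\psi(t+u)\psi(u)]=R(t),$$
where $R=\sinh(\tfrac\Gamma2\operatorname{Re}r_q)$. Since $R^2\le(\cosh(\Gamma|r_q|)-1)/2$, the Cauchy–Schwarz inequality and (4) give
$$\mathbb E\|\Psi\|^2=\Big\langle R\sum_i\bar\chi_{f_i}\Big\rangle\le\sqrt{M\langle R^2\rangle}\le\frac{\Gamma}{\sqrt{2\tau}}.$$
Also, $P_i\ge\tau P_tq_i$ and $\sum q_i^{3/2}\ge M^{-1/2}$ imply
$$\sum_i\sqrt{q_i}\,P_i/\sigma_i\ge\tau\sqrt{P_t/\beta}.$$

The amplitude limit gives $\big|\sum_i\overline{\hat X_i}\Psi_i\big|=\big|\langle\overline{\hat x}\,\psi\rangle\big|\le A\langle|\psi|\rangle$. Taking expectations and substituting (5),
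$$A\ge\sqrt{\Gamma P_t}\left(\frac{\tau}{\sqrt{8\beta}}-\frac{3\sqrt{\beta\varepsilon}}{(2\tau)^{1/4}}\right)\ge\frac{\tau}{5}\sqrt{\frac{\Gamma P_t}{\beta}}.\qquad\square$$

### C. The Upper Bound

For a set $S$ of resources, put $r_S=|S|^{-1}\sum_{i\in S}\chi_{f_i}$.

**Proposition 3:** *Let $\Gamma\ge2$, and let $S$ have $s$ elements and satisfy $s\langle\cosh(\Gamma|r_S|)-1\rangle>\Gamma^2$. Let $X_i\sim\mathcal{CN}(0,P_i)$, $i\in S$, be independent, with $0<P_i\le\beta p$. Then there are a nonempty $S'\subseteq S$ and a symmetric convex event in $(X_i)_{i\in S'}$, of probability at least $e^{-\tau|S'|}$, on which*
$$\max_{t\in\mathbb Z_F}\Big|\sum_{i\in S'}X_i\chi_{f_i}(t)\Big|\le c\,\frac{|S'|}{\sqrt s}\,\Gamma\sqrt{\beta p\,\ln\Gamma\,\ln(e/\tau)}.\tag{6}$$

*Proof:* See Appendix C. □

*Proof of Theorem 3(b):* Put $\Gamma=\Gamma_\tau+2$, and start with $S=\{i:P_i\ge\sqrt\tau\,p\}$. While $s=|S|\ge\sqrt\tau M$, the uniform vector on $S$ satisfies the first condition of (4), so it violates the second. Since $s\ge\tau M$, Proposition 3 applies. Remove $S'$ from $S$ and repeat.

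Transmit only on the removed sets, conditioning each on its event. Since $|S'|/\sqrt s\le2(\sqrt s-\sqrt{s-|S'|})$, these ratios sum to at most $2\sqrt M$. Summing (6) gives the asserted PAPR.

It remains to count the loss.

- The joint event has probability at least $e^{-\tau M}$. By Proposition 1, conditioning costs at most $3\sqrt\tau M$.
- Omitting the resources with $P_i<\sqrt\tau p$ costs at most $\beta\sqrt\tau M$.
- Fewer than $\sqrt\tau M$ resources remain in $S$, and each costs at most $\ln(1+\beta^2)\le\beta$.

The total is at most $5\beta\sqrt\tau M$. □

## IV. Examples

*Example 1:* Take $M/2$ copies of the two-resource cave of [1, Example 1]. The floors are $0.1$ and $0.3$, the power ceilings are $0.4$ and $0.1$, and $P_t=0.225M$. Cave-filling gives $0.896$ nats per resource.

Now impose $A^2=0.15M\ell$. The budget becomes $0.15M$, the water level is $0.35$, and the powers are $0.25$ and $0.05$. On a random mask with $\ell\to\infty$ and $\ell\le\sqrt M$, the capacity per resource tends in probability to $\frac12\ln(49/12)\approx0.703$.

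The next two examples use the flat cave $N_i=p$, $P_{it}\ge p$, for which $\beta=2$.

*Example 2:* Take a random mask with $F\le M^2$ and $\ell$ large, and let $q$ be uniform. The quantity $M^4\langle|r_q|^4\rangle$ counts the solutions of $f_a+f_b=f_c+f_d$, and its mean is at most $4M^2+M^4/F$. Hence $M\langle|r_q|^4\rangle\le10e^{-\ell}$ with probability at least $1/2$.

For $0\le y\le1$ we have $\cosh(\ell y)-1\le\ell^2y^2/2+e^\ell y^4$. Such masks therefore have $\Gamma_\tau\ge\ell$. By Theorem 1(a), $\rho(\varepsilon)\le\ell$ for fixed $\varepsilon>0$ and large $\ell$. Thus the exponent 1 in Theorem 3(a) cannot be raised.

*Example 3:* Take $f_i=3^i$ and $F=3^{M+1}$. Correlating $x$ with the Riesz product $\prod_i(1+\operatorname{Re}(\omega_i\chi_{f_i}))$, where $\omega_i$ is the phase factor of $X_i$, gives $\sum_i|X_i|\le2\max|x|$. Applied to (5), this yields
$$2A\ge M\sqrt p\,\big(\sqrt\pi/4-3\sqrt{2\varepsilon}\big).$$Hence $\rho(\varepsilon)\ge M/64$ for $\varepsilon\le1/500$.

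On the other hand, $\langle|r_q|^4\rangle\ge M^{-2}$ for every $q$, so (4) forces $\Gamma_\tau^2\le24M/\tau$. Thus the exponent 2 in Theorem 3(b) cannot be lowered.

## V. Conclusions

When $\ell=\ln(F/M)\to\infty$ with $\ell\le\sqrt M$, the peak-limited capacity on almost every mask equals a cave-filling value to within $o(M)$. The direct solution of the CFP then solves the amplitude-limited problem after one change of budget. The result is asymptotic and its constants have not been optimized. It does not determine the capacity exactly at a fixed ratio $F/M$.

For regular caves on arbitrary masks, the index bounds the required PAPR between its first and, up to a logarithm, its second power, at the tolerances stated in Theorem 3. We have not obtained a constant-factor formula for every mask. Examples 2 and 3 show that such a formula needs more information than this index provides.

## Appendix

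### A. Proof of Theorem 2

Draw $f_1,\dots,f_M$ uniformly without replacement. Put $\delta=\ell^{-1/10}$ and $\theta=\ell^{-4/5}$. Throughout, $\ell$ is sufficiently large and $M\ge\ell^2$.

The first lemma shows that a few weak tones cannot cancel $M$ peaks. The second shows that a fixed vector has $M$ peaks once a few weak tones are omitted, with a failure probability small enough for a union bound.

**Lemma 1:** *With probability at least $1-2e^{-\ell}$, the following holds for all $0<\kappa\le1$. If $Y\in\mathbb C^M$ has at most $\kappa M$ nonzero entries, each of modulus at most $M^{-1/2}$, then its signal $y$ satisfies*
$$\frac1M\sum_{t\in T}|y(t)|\le c\,\kappa^{1/3}\ell^{2/3}$$
*for every set $T$ of $M$ instants.*

*Proof:* Choose $\omega_t\in\{\pm1,\pm\mathrm j\}$ with $\operatorname{Re}(\omega_ty(t))\ge|y(t)|/\sqrt2$, and put $h(f)=M^{-1}\sum_{t\in T}\omega_t\chi_f(t)$. The average in question is at most
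$$\sqrt{2/M}\sum_{i:Y_i\ne0}|h(f_i)|.$$
It suffices to show, for every $T$, every $\omega$ and every power of two $u\in[2,\sqrt M]$, that
$$\#\{i:\sqrt M|h(f_i)|\ge u\}\le cM\ell u^{-3/2}.\tag{7}$$
Indeed, since $|h|\le1$, the bound then extends to all $u>0$ with a larger constant. The average is consequently at most $c\int_0^\infty\min\{\kappa,\ell u^{-3/2}\}\,du\le c\kappa^{1/3}\ell^{2/3}$.

Fix $u$. Sample $n=\lceil c_2Mu^{-7/4}\rceil$ instants from $T$ with replacement, and let $h'(f)$ be the sample mean of $\omega_t\chi_f(t)$. For a large absolute constant $c_2$, Hoeffding's inequality gives
$$\Pr\big(\sqrt M|h'(f)-h(f)|>u/4\big)\le4e^{-nu^2/(64M)}\le u^{-2}.$$
By Markov's inequality, some sample has such an error on at most a fraction $3u^{-2}$ of $\mathbb Z_F$ and on at most a fraction $3u^{-2}$ of the mask. For this sample, put
$$\Omega=\{f:\sqrt M|h'(f)|\ge3u/4\}.$$
By Parseval's identity, $\sqrt M|h|\ge u/2$ on at most a fraction $4u^{-2}$ of $\mathbb Z_F$. Hence $|\Omega|\le7Fu^{-2}$. The left side of (7) is at most $\#\{i:f_i\in\Omega\}+3Mu^{-2}$.

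The set $\Omega$ is determined by a multiset of $n$ pairs $(t,\omega_t)$. It therefore belongs to a family, independent of the mask, of size at most
$$\binom{4F+n}{n}\le e^{cn(\ell+\ln u)}\le\exp(c_3M\ell u^{-3/2}).$$
A fixed set with at most $7Fu^{-2}$ elements contains $k$ or more of the $f_i$ with probability at most $(7eM/(u^2k))^k$. For $k=\lceil(c_3+52)M\ell u^{-3/2}\rceil$, this is at most $e^{-k}$.

A union bound shows that (7) fails at level $u$ with probability at most $\exp(-M\ell u^{-3/2})$. These probabilities sum to at most $2e^{-\ell}$. □

**Lemma 2:** *Fix $X\in\mathbb C^M$ and $m>0$. Call $i$ light if $|X_i|\le m/\sqrt M$, and let $v$ be the norm of the light entries. With probability at least $1-\exp(-M\ell^{1/10}/2)$, there are a set $R$ of at most $\theta M$ light indices and $M$ instants at which*
$$\Big|\sum_{i\notin R}X_i\chi_{f_i}(t)\Big|\ge\sqrt\ell\,(v-2\delta m).$$

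*Proof:* Scale so that $m=1$. We may assume $2\delta<v\le1$.

*1) The potential.* Put $H=\sqrt\ell(v-\delta)$, $b=\sqrt\ell/\delta=\ell^{3/5}$ and $\phi(z)=1/(1+e^{-z})$. With $\gamma$ a real standard Gaussian variable, define
$$\psi(z,s)=\mathbb E\,\phi\big(b(z-H+\sqrt{s/2}\,\gamma)\big).$$
Direct differentiation gives $|\phi^{(k)}|\le\phi$ for $k\le4$. Therefore
$$0<\psi\le1,\qquad\psi_s=\tfrac14\psi_{zz},\qquad|\partial_z^k\psi|\le b^k\psi\quad(k\le4).\tag{8}$$

First reveal the frequencies of the entries that are not light, and let $z(t)$ be the real part of their signal. Replacing $X$ by $-X$ if necessary, assume that $z(t)\ge0$ at half or more of the instants.

Then reveal the light frequencies one at a time, updating $z$ as described below. Let $s$ be the sum of $|X_i|^2$ over the unrevealed entries, and track
$$\Phi=\langle\psi(z(t),s)\rangle.$$
Initially $s=v^2$. Since $H/v\le(1-\delta)\sqrt\ell$,
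$$\Phi\ge\tfrac14\Pr\big(\gamma\ge(1-\delta)\sqrt{2\ell}\big)\ge\exp(-\ell+2\ell^{9/10}-c\ell^{4/5}).\tag{9}$$

*2) One step.* Call a frequency $f$ *resonant* for the current state if
$$|\langle\psi_z\chi_f\rangle|>b\Phi/\sqrt M\quad\text{or}\quad|\langle\psi_{zz}\chi_{2f}\rangle|>b^2\Phi/\sqrt M.$$
By (8), $\langle\psi_z^2\rangle\le b^2\Phi$ and $\langle\psi_{zz}^2\rangle\le b^4\Phi$. The map $f\mapsto2f$ is at most two-to-one. Parseval's identity therefore shows that at most $3M/\Phi$ frequencies are resonant.

If the next frequency $f_i$ is resonant, put $i$ in $R$ and leave $z$ unchanged. Only $s$ decreases, so by (8), $\ln\Phi$ falls by at most $b^2/(4M)$.

Otherwise, add $d(t)=\operatorname{Re}(X_i\chi_{f_i}(t))$ to $z$. We have $b|X_i|\le1$ and $2d^2=|X_i|^2+\operatorname{Re}(X_i^2\chi_{2f_i})$. Taylor's formula and (8) give
$$\psi(z+d,s-|X_i|^2)=\psi+\psi_zd+\tfrac14\psi_{zz}\operatorname{Re}(X_i^2\chi_{2f_i})+O(b^3|X_i|^3\psi).$$
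Averaging over $t$ shows that $\ln\Phi$ falls by at most $c(b/M+b^3/M^{3/2})$.

*3) All steps.* As long as $|R|\le\theta M$, the total fall of $\ln\Phi$ is at most
$$c\big(b+b^3/\sqrt M+\theta b^2\big)\le c\ell^{4/5}.$$
By (9), we then have $\Phi\ge e^{-(1-\delta)\ell}$. The conditional probability that the next frequency is resonant is thus at most $3M/(\Phi(F-M))\le6e^{-\delta\ell}$. A union bound over the positions of the resonant steps gives
$$\Pr(|R|>\theta M)\le2^M(6e^{-\delta\ell})^{\theta M}\le\exp(-M\ell^{1/10}/2).$$

Outside this event, the process ends with $s=0$ and $\langle\phi(b(z-H))\rangle\ge2e^{-\ell}$. The instants with $z<H-\delta\sqrt\ell$ contribute at most $e^{-\ell}$ to this average. Hence at least $Fe^{-\ell}=M$ instants have $z\ge\sqrt\ell(v-2\delta)$. □

*Completion of the proof:* Consider the vectors of norm at most $\sqrt\ell$ whose real and imaginary parts are multiples of $1/(\ell\sqrt M)$. There are at most $(c\ell^{3/2})^{2M}\le\ell^{4M}$ of them. With probability at least $1-e^{-\ell}$, Lemma 2 holds for all these vectors and all powers of two $m\in[1,\ell]$. Assume this and Lemma 1, which excludes a fraction at most $3e^{-\ell}=3M/F$ of the masks.

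Let $X\ne0$, scaled so that $\max|x|=\sqrt\ell$. Then $\|X\|\le\sqrt\ell$. Round $X$ towards zero to a vector $\tilde X$ of the above family. Let $v_m$ be the norm of the entries of $\tilde X$ of modulus at most $m/\sqrt M$.

Average over the $M$ instants supplied by Lemma 2. Apply Lemma 1 both to the omitted entries and to the rounding error. This gives
$$\sqrt\ell(v_m-2\delta m)\le\sqrt\ell+cm\theta^{1/3}\ell^{2/3}+c\ell^{-1/3}.$$
Since $\theta^{1/3}\ell^{2/3}=\delta\sqrt\ell$, we obtain
$$v_m\le1+c\delta m.\tag{10}$$

Choose a power of two $m_0\in[\delta^{-1/3},2\delta^{-1/3}]$. By (10), the number of entries with $m/2<\sqrt M|\tilde X_i|\le m$ is at most $4Mv_m^2/m^2\le cM(m^{-2}+\delta^2)$. At most $4M/\ell$ entries have $\sqrt M|\tilde X_i|>\ell/2$.

Summing over $m>m_0$, at most $cM\delta^{2/3}$ entries exceed $m_0/\sqrt M$ in modulus. On the remaining indices, $X$ has norm at most $v_{m_0}+\sqrt2/\ell\le1+c\delta^{2/3}$. Removing the largest entries instead can only decrease this norm. As $\delta^{2/3}=\ell^{-1/15}$, this proves (3). □

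### B. Proof of Proposition 2

Let $X$ attain $C(A)$. The last sum in (2) is nonnegative, by the first-order optimality condition of the CFP. Hence $D(Y\|Y^*)\le\Delta$.

Put $V_i=Y_i/\sigma_i+\sqrt s\,Z_i'$, where $Z'\sim\mathcal{CN}(0,I)$ is independent. Let $L_s$ be the logarithm of the density of $V$ relative to $\mathcal{CN}(0,(1+s)I)$, and put $\xi_i=(\partial L_s/\partial\bar v_i)(V)$. The relative de Bruijn identity (see [16]) states that
$$\frac{d}{ds}D\big(V\,\big\|\,\mathcal{CN}(0,(1+s)I)\big)=-\mathbb E\|\xi\|^2.$$
Thus $\mathbb E\|\xi\|^2\le\Delta$ for some $s\in[0,1]$. For this $s$, the transportation inequality gives $V/\sqrt{1+s}=G+W'$ with $\mathbb E\|W'\|^2\le\Delta$.

The vector $\hat X=\mathbb E[X\mid V]$ obeys the amplitude limit, by convexity. The noise variance in $V_i$ is $n_i=N_i/\sigma_i^2+s\le2$. Differentiating the density of $V$ gives
$$\frac{\hat X_i}{\sigma_i}=V_i+n_i\Big(\xi_i-\frac{V_i}{1+s}\Big)=\frac{P_iV_i}{\sigma_i^2(1+s)}+n_i\xi_i.$$
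This is (5), with $|W_i|\le|W_i'|+2|\xi_i|$. □

### C. Proof of Proposition 3

We use the Balog–Szemerédi–Gowers theorem together with the Plünnecke–Ruzsa inequalities [17], in the following form. Suppose that $J\ge2$ and that $B\subseteq\mathbb Z_F$ contains at least $|B|^3/J$ solutions of $b_1+b_2=b_3+b_4$. Then some $B'\subseteq B$ satisfies
$$|B'|\ge J^{-c}|B|,\qquad|B'+B'|\le|B'+B'-B'|\le J^c|B'|.$$

*1) A structured set of instants.* Since $\langle|r_S|^2\rangle=1/s$, the instants with $\Gamma|r_S|<1$ contribute at most $0.55\Gamma^2$ to $s\langle\cosh(\Gamma|r_S|)-1\rangle$. Hence, for some integer $1\le k\le\Gamma$, at least $Fe^{-2k}/s$ instants have $\Gamma|r_S|\ge k$. Otherwise the remaining contribution would be less than $\sum_{k\ge1}e^{1-k}/2<1$, contradicting the hypothesis.

Put $a=k/(2\Gamma)$ and $D=k+\ln\Gamma$. For a suitable $\omega\in\{\pm1,\pm\mathrm j\}$, the set $B=\{t:\operatorname{Re}(\omega r_S(t))\ge a\}$ has at least $Fe^{-2k}/(4s)$ elements. By Jensen's inequality over the frequencies of $S$, the number of solutions in $B$ is
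$$\frac1F\sum_f\Big|\sum_{t\in B}\chi_f(t)\Big|^4\ge\frac{sa^4|B|^4}{F}\ge e^{-cD}|B|^3.$$
We obtain $B'\subseteq B$ and $E=B'+B'-B'$ with
$$|B'|\ge e^{-cD}F/s,\qquad|E|\le e^{cD}|B'|.$$

Let $z_i$ be the mean of $\chi_{f_i}$ on $B'$. The mean of $|z_i|$ over $S$ is at least $a$. Hence, for some $\eta\in[a/2,1]$, the set $S_1=\{i\in S:|z_i|\ge\eta\}$ satisfies $|S_1|\ge sa^2/(4\eta^2)$. Otherwise integration over $\eta$ would make that mean smaller than $a$.

*2) An averaging filter.* We follow the sampling argument of [13]. For $w\in\mathbb C^{S_1}$, put
$$\|w\|_*^2=\frac1{|S_1|}\sum_{i\in S_1}\frac{|w_i|^2}{|z_i|^2}.$$
Let $n=\lceil128/\eta^2\rceil$. For an $n$-tuple $\mathbf b$ of instants, let $\hat z_i(\mathbf b)$ be the mean of $\chi_{f_i}$ on its entries. A uniformly random tuple from $B'$ has $\mathbb E\|\hat z(\mathbf b)-z\|_*^2\le1/128$. Thus at least half of these tuples satisfy $\|\hat z(\mathbf b)-z\|_*\le1/8$.

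Map each such tuple and each $t\in B'$ to $\mathbf b+(t,\dots,t)\in(B'+B')^n$. Some $\mathbf y$ has at least $|B'|e^{-cDn}$ preimages. Their values of $t$ are distinct and form a set $T\subseteq B'$ with
$$\ln(|E|/|T|)\le cD/\eta^2.$$

For $t\in T$, the vector $(\chi_{f_i}(t)z_i)_i$ is within $1/8$ of $\hat z(\mathbf y)$. Let $\varphi_i$ be the mean of $\chi_{f_i}$ on $T$. By convexity, $(\varphi_iz_i)_i$ is also within $1/8$ of $\hat z(\mathbf y)$, so its norm is at least $3/4$. Consequently $S'=\{i\in S_1:|\varphi_i|\ge1/2\}$ satisfies
$$|S'|\ge\frac{|S_1|}4\ge\frac{sa^2}{16\eta^2}.\tag{11}$$

*3) The event.* Put $y=\sum_{i\in S'}\varphi_i^{-1}X_i\chi_{f_i}$. Its samples have a common variance $v\le4\beta p|S'|$. The signal $x_{S'}(t)$ in (6) is the mean of $y$ on $t+T$.

Choose a maximal family of disjoint translates $w-B'$, indexed by $w\in\mathcal W$. Then $|\mathcal W|\le F/|B'|\le e^{cD}|S'|$. By maximality, every $t+T$ lies in some $w+E$.

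Put $\Theta=4\max\{1,|\mathcal W|/(\tau|S'|)\}$, and require
$$\frac1{|E|}\sum_{u\in w+E}e^{|y(u)|^2/(2v)}\le\Theta\qquad\text{for all }w\in\mathcal W.$$
Each condition is symmetric and convex, and its left side has expectation 2. By the Markov and correlation inequalities, all the conditions hold with probability at least $(1-2/\Theta)^{|\mathcal W|}\ge e^{-\tau|S'|}$.

On this event, Jensen's inequality gives, for every $t$,
$$|x_{S'}(t)|^2\le2v\ln\frac{\Theta|E|}{|T|}\le c\beta p|S'|\,\frac{D}{\eta^2}\ln\frac e\tau.$$
Finally, (11) gives $\eta^{-2}\le16|S'|/(sa^2)$, and $D/a^2\le c\Gamma^2\ln\Gamma$. This proves (6). □

## References

[1] K. Naidu, M. Z. A. Khan, and L. Hanzo, "An efficient direct solution of cave-filling problems," *IEEE Trans. Commun.*, 2016, doi: 10.1109/TCOMM.2016.2560813.

[2] G. Wunder, R. F. H. Fischer, H. Boche, S. Litsyn, and J.-S. No, "The PAPR problem in OFDM transmission: New directions for a long-lasting problem," *IEEE Signal Process. Mag.*, 2013, arXiv:1212.2865.

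[3] Y. Polyanskiy and Y. Wu, "Peak-to-average power ratio of good codes for Gaussian channel," *IEEE Trans. Inf. Theory*, 2014, arXiv:1302.0084.

[4] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[5] S. Haghighatshoar, P. Jung, and G. Caire, "Capacity and degree-of-freedom of OFDM channels with amplitude constraint," arXiv:1605.02495, 2016.

[6] S. Dutta, A. Khalili, E. Erkip, and S. Rangan, "Capacity bounds for communication systems with quantization and spectral constraints," arXiv:2001.03870, 2020.

[7] M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis*. Princeton Univ. Press, 1981.

[8] D. Bilyk, S. Neumayer, and T. Ullrich, "The small ball problem for the Brownian sheet: Sharp bounds via entropy numbers in $L_\infty$," arXiv:2611.09495, 2026.

[9] N. Wengiel, "Resolving Tusnády's problem," arXiv:2611.06998, 2026.

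[10] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, vol. 195, 2005.

[11] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[12] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

[13] E. Croot and O. Sisask, "A probabilistic technique for finding almost-periods of convolutions," *Geom. Funct. Anal.*, vol. 20, 2010.

[14] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[16] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

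[17] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006, Secs. 2.5 and 6.5.
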